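\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{KL}\big(#1\,\big\|\,#2\big)}
\newcommand{\N}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal Tracking Error and Dynamic Regret of Inexact Online Optimization
in Finite Dimension: An Analysis via Log-Concave Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely an online method can follow a solution that moves in $\R^p$ by at most $\sigma$ per round, given one inexact gradient or operator value per round. For curvature parameters $m\le L$, condition number $\kappa=L/m$ and absolute oracle error $c$, Syed, Dall'Anese and Hu bound the tracking error by order $\kappa\sigma+c/m$ for gradients and $\kappa^2\sigma+c/m$ for strongly monotone operators. With the same oracle we reduce these bounds to order $\sqrt{\kappa\min\{\kappa,p\}}\,\sigma+c/m$ and $\kappa\min\{\kappa,\sqrt p\}\,\sigma+c/m$. We prove that both are optimal among deterministic methods, up to absolute constants, for every $p\ge2$. The results allow a relative error of up to half an explicit threshold. Above the threshold the optimal error is finite but exponential in $p$. We also determine the optimal dynamic regret per round. The main tool is a dissipation inequality whose storage function is a relative entropy with respect to a log-concave density.
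\end{abstract}

\section{Introduction}\label{sec:intro}

Most guarantees in time-varying optimization come from a contraction argument \cite{mokhtari,madden,hadiji}. Each iteration shrinks the distance to the current solution, the solution then moves, and the tracking error settles where the two effects balance. Such guarantees do not depend on the dimension, but they deteriorate quickly with the condition number.

The standard example is the inexact online gradient descent (OGD) method
\begin{equation}\label{eq:ogd}
x_{t+1}=x_t-\alpha\,(F_t(x_t)+v_t).
\end{equation}
Here $F_t$ is a gradient or a strongly monotone operator on $\R^p$, its zero $x_t^*$ moves by at most $\sigma$ per round, and $v_t$ is an oracle error. Syed, Dall'Anese and Hu \cite{syed} analyze \eqref{eq:ogd} through a sequence of semidefinite programs (SDPs), which they solve in closed form. For gradients in the sector $[m,L]$ and $\norm{v_t}\le c$, their Theorem~3.2 with the best stepsize gives
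\begin{equation}\label{eq:source}
\limsup_{t\to\infty}\norm{x_t-x_t^*}\le \frac{\kappa+1}{2}\,\sigma+\frac cm,\qquad \kappa=\frac Lm .
\end{equation}
Their Theorem~3.4 covers relative errors of level $\delta<2/(\kappa+1)$. Their Theorem~3.6 covers unconstrained variational inequalities (VIs) with both kinds of error and $\delta\le1/\kappa$. There the coefficient of $\sigma$ is at least $\kappa^2$.

For OGD itself, the coefficient of $\sigma$ in \eqref{eq:source} cannot be improved \cite{madden}. It is not obvious that another method can do better. Successive functions are related only through their minimizers, so there is no curvature to learn, and each function is evaluated only once. We show that a better method exists exactly when the dimension is small compared with $\kappa$ (or with $\kappa^2$ for VIs). The paper makes three contributions.
\begin{enumerate}
\item We determine the optimal tracking error of deterministic methods for all $p\ge2$, $\kappa$, $\sigma$ and $c$ (Theorem~\ref{th:main}). Up to absolute constants it equals
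\[
\sqrt{\kappa\min\{\kappa,p\}}\;\sigma+\frac cm\quad\text{for gradients},\qquad
\kappa\min\{\kappa,\sqrt p\}\;\sigma+\frac cm\quad\text{for VIs}.
\]
In fixed dimension this halves the exponent of $\kappa$ in all three theorems quoted above.
\item We describe the effect of the relative error through the threshold $\delta_*$ in \eqref{eq:param}. The formulas above hold for $\delta\le\delta_*/2$. For every $\delta<\delta_*$ the coefficient of $\sigma$ is $O(\sqrt p/(\delta_*-\delta))$ (Theorem~\ref{th:steady}). For $\delta_*<\delta<1$ it is finite but exponential in $p$ (Theorem~\ref{th:above}).
\item For smooth strongly convex costs we prove that the optimal dynamic regret per round is of order $L\sqrt{\kappa\min\{\kappa,p\}}\,\sigma^2+\kappa c\sigma+c^2/m$ (Theorem~\ref{th:regret}). One method attains this regret and the optimal tracking error together.
\end{enumerate}

\emph{Related work.}
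The closest results are \cite{syed} and \cite{madden}. The latter proves a lower bound of order $\sqrt\kappa\,\sigma$ for span-based methods in infinite dimension. It attains that order with a Nesterov scheme that keeps evaluating an outdated function, which the oracle in \eqref{eq:ogd} does not permit. Path-length bounds are given in \cite{mokhtari,zhang,zhao} for dynamic regret and in \cite{hadiji} for contractive VI methods, and \cite{jakob} derives regret bounds from integral quadratic constraints. To our knowledge, none of these works identifies the role of the dimension. Relative errors in static problems are studied in \cite{deklerk,gannot,vasin,vasingasnikov}. The values of $\delta_*$ come from classical angle bounds and are not claimed as new. In particular, \cite{vasin} shows that $1/\kappa$ is the exact threshold for gradient descent-ascent.

Our methods combine several earlier ideas. Querying a centroid goes back to the center of gravity method \cite{levin,newman}. Log-concave density updates with centroid queries are used for contextual search in \cite{paesleme}. Gaussian comparators for exponential weights, and the view of gradient descent as exponential weights, appear in \cite{kakade,hoeven}. The use of mean width to control the Steiner point is taken from convex body chasing \cite{bubeck}, and Steiner point cuts are applied to static problems in \cite{loginov}. Our lower bounds use resisting oracles in the sense of \cite{nemirovski}.

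\subsection{Notation}
Norms are Euclidean, $e_1,\dots,e_p$ is the standard basis, and $a_+=\max\{a,0\}$. The letter $C$ denotes an absolute constant whose value may change between occurrences. We write $\N(x,\nu)$ for the Gaussian density with mean $x$ and covariance $\nu I_p$, and $\mathrm{KL}$ for relative entropy. Throughout, $0<m\le L$. As in \cite{syed}, $\mathcal S(m,L)$ consists of the differentiable functions with a unique minimizer $x^*$ such that $\xi=x-x^*$ and $F=\nabla f(x)$ always satisfy
\begin{equation}\label{eq:sector}
(L+m)\ip F\xi\ge\norm F^2+mL\norm\xi^2 .
\end{equation}
This class contains the class $\mathcal F(m,L)$ of $L$-smooth, $m$-strongly convex functions.

\subsection{Problem setting}
We treat two settings together:
\begin{itemize}
\item[(G)] $F_t=\nabla f_t$ with $f_t\in\mathcal S(m,L)$;
\item[(V)] $F_t:\R^p\to\R^p$ is $m$-strongly monotone and $L$-Lipschitz.
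\end{itemize}
In round $t=0,1,\dots$ a method chooses $x_t$ as a deterministic function of the earlier answers. It then receives the single answer $g_t=F_t(x_t)+v_t$. The errors and the zeros $x_t^*$ of $F_t$ satisfy
\begin{equation}\label{eq:model}
\norm{v_t}^2\le\delta^2\norm{F_t(x_t)}^2+c_t^2,\qquad \norm{x_{t+1}^*-x_t^*}\le\sigma_t,
\end{equation}
where $0\le\delta<1$. This covers the three deterministic error models of \cite{syed}. The method knows $m$, $L$, $\delta$, $\{\sigma_t\}$, $\{c_t\}$, and a ball with center $\bar x_0$ and radius $R_0>0$ that contains $x_0^*$. We write $\xi_t=x_t-x_t^*$. When $\sigma_t\equiv\sigma>0$ and $c_t\equiv c$, the \emph{optimal tracking error} is
\[
\mathcal E:=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}\norm{\xi_t}.
\]
Finally, we define
\begin{equation}\label{eq:param}
(\delta_*,M):=\begin{cases}\big(2\sqrt\kappa/(\kappa+1),\ \sqrt{mL}\big)&\text{in (G)},\\[2pt]
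\big(1/\kappa,\ L\big)&\text{in (V)},\end{cases}
\qquad \chi:=\frac1{\delta_*},\qquad \Gamma:=\chi\min\{\chi,\sqrt p\}.
\end{equation}
In both settings $\delta_*\le1$ and $\delta_*M\ge m$. In (G) we have $\sqrt\kappa/2\le\chi\le\sqrt\kappa$.

\section{Preliminaries: Supply rates and log-concave densities}\label{sec:prelim}

In both settings the vector $F=F_t(x_t)$ satisfies
\begin{equation}\label{eq:common}
2\ip F{\xi_t}\ge\delta_*\big(\norm F^2/M+M\norm{\xi_t}^2\big),\qquad m\norm{\xi_t}\le\norm F\le L\norm{\xi_t}.
\end{equation}
In (G) the first inequality is \eqref{eq:sector}, and the others follow from it by Cauchy--Schwarz. In (V) all of them follow from $\ip F{\xi_t}\ge m\norm{\xi_t}^2$ and $\norm F\le L\norm{\xi_t}$. We first convert \eqref{eq:common} into a supply rate condition on the observed vector $g_t$.

\begin{proposition}\label{prop:supply}
Suppose $\Delta:=\delta_*-\delta>0$, and set
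\[
\varepsilon=\frac\Delta8,\qquad d_t=\frac{\Delta}{16M}\,g_t,\qquad b_t=\sqrt{\frac{5\delta_*}{\Delta}}\;\frac{c_t}m,\qquad \ell_t=\ip{d_t}{\xi_t}+\varepsilon^2b_t^2 .
\]
Then
\begin{equation}\label{eq:supply}
\ell_t\ge\norm{d_t}^2+\varepsilon^2\norm{\xi_t}^2
\qquad\text{and}\qquad
\ell_t\ge\frac{\Delta^2}{32\,\delta_*M}\ip{F_t(x_t)}{\xi_t}.
\end{equation}
\end{proposition}
\begin{proof}
We drop the index $t$. Put $\alpha=\Delta/(16M)$ and $a=(\delta+\delta_*)/2\ge\max\{\delta,\delta_*/2\}$. By \eqref{eq:model} and \eqref{eq:common},
\[
\norm v\norm\xi\le\frac{\norm v^2}{2aM}+\frac{aM}2\norm\xi^2
\le\frac a2\Big(\frac{\norm F^2}M+M\norm\xi^2\Big)+\frac{c^2}{2aM}
\le\frac a{\delta_*}\ip F\xi+\frac{c^2}{\delta_*M}.
\]
Hence $\ip d\xi\ge\frac{\Delta^2}{32\delta_*M}\ip F\xi-\frac{\alpha c^2}{\delta_*M}$. Since $\Delta\delta_*\le1$ and $\delta_*M\ge m$,
\[
\frac{\alpha c^2}{\delta_*M}+2\alpha^2c^2\le\frac98\cdot\frac{\alpha c^2}{\delta_*M}
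=\frac92\cdot\frac{\varepsilon^2c^2}{\Delta\delta_*M^2}\le\varepsilon^2b^2 .
\]
Therefore $\ell\ge\frac{\Delta^2}{32\delta_*M}\ip F\xi+2\alpha^2c^2$, which gives the second claim. By \eqref{eq:common}, the right side is at least $\alpha^2(4\norm F^2+2c^2)+\varepsilon^2\norm\xi^2$. The first claim follows because $\norm g^2\le2\norm F^2+2\norm v^2\le4\norm F^2+2c^2$.
\end{proof}

As an illustration, consider the OGD step $x_{t+1}=x_t-d_t$. Condition \eqref{eq:supply} gives $\norm{\xi_t-d_t}^2\le(1-\varepsilon^2)\norm{\xi_t}^2-\ell_t+2\varepsilon^2b_t^2$. Young's inequality gives $\norm{\xi_{t+1}}^2\le(1+\varepsilon^2/2)\norm{\xi_t-d_t}^2+(1+2/\varepsilon^2)\sigma_t^2$. Together they yield
\begin{equation}\label{eq:ogdrec}
\norm{\xi_{t+1}}^2\le(1-\varepsilon^2/2)\norm{\xi_t}^2-\ell_t+3\varepsilon^2b_t^2+3\sigma_t^2/\varepsilon^2 .
\end{equation}
The resulting coefficient of $\sigma$ has order $\varepsilon^{-2}$, as in \cite{syed}. Our goal is to replace it by $\sqrt p/\varepsilon$.

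For this we replace the storage function $\norm{\xi_t}^2$ by a relative entropy. Let $\mathcal L(\nu)$ be the set of positive probability densities $q$ on $\R^p$ for which $-\log q(z)-\norm z^2/(2\nu)$ is convex. This class grows with $\nu$. It is preserved when $q$ is multiplied by a positive log-concave function and normalized. We use the following classical facts.
\begin{itemize}
\item[(F1)] If $q\in\mathcal L(\nu)$, then $q*\N(0,\tau)\in\mathcal L(\nu+\tau)$, and the covariance of $q$ is at most $\nu I_p$ \cite{brascamp,saumard}.
\item[(F2)] A nonconstant real affine function $Y$ of a log-concave random vector has a log-concave density and a log-concave distribution function \cite{prekopa}. If $\E Y=0$, then $\Prob(Y\le0)\ge1/e$ (Gr\"unbaum's inequality, see \cite{lovasz}).
\item[(F3)] Relative entropy is nonnegative and additive over products. It does not increase when the same map is applied to both distributions. Moreover, $\E_\pi\phi\le\KL\pi q+\log\E_qe^{\phi}$.
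\end{itemize}
The Hessian of a log-moment generating function is the covariance of an exponential tilt. Thus (F1) shows that every $q\in\mathcal L(\nu)$ with mean $x$ satisfies
\begin{equation}\label{eq:mgf}
\log\E_q\,e^{\ip\theta{Z-x}}\le\nu\norm\theta^2/2\qquad\text{for all }\theta\in\R^p .
\end{equation}
The next result shows that relative entropy controls the tracking error. It also bounds the cost of a move of the solution.

\begin{proposition}\label{prop:kl}
Let $q\in\mathcal L(\nu)$ have mean $x$, let $y,y'\in\R^p$, and let $0<\tau<\rho$. Then
\begin{align}
\norm{x-y}^2&\le2\nu\,\KL{\N(y,\rho)}q,\label{eq:transport}\\
\KL{\N(y',\rho)}{q*\N(0,\tau)}&\le\KL{\N(y,\rho)}q+\frac p2\log\frac\rho{\rho-\tau}+\frac{\norm{y'-y}^2}{2\tau}.\label{eq:drift}
\end{align}
\end{proposition}
\begin{proof}
For \eqref{eq:transport}, apply (F3) and \eqref{eq:mgf} to $\phi(z)=\ip{y-x}{z-x}/\nu$. For \eqref{eq:drift}, write $\N(y',\rho)=\N(y,\rho-\tau)*\N(y'-y,\tau)$. By (F3) applied to the sum map, the left side of \eqref{eq:drift} is at most $\KL{\N(y,\rho-\tau)}q+\norm{y'-y}^2/(2\tau)$. For a standard Gaussian vector $Z$ we have
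\[
\KL{\N(y,s^2)}q=\E[-\log q(y+sZ)]-\frac p2\log(2\pi es^2).
\]
The expectation is even and convex in $s$, so it is nondecreasing for $s\ge0$. Comparing $s^2=\rho-\tau$ with $s^2=\rho$ proves \eqref{eq:drift}.
\end{proof}

\section{Tracking error bounds in finite dimension}\label{sec:upper}

We assume $\delta<\delta_*$ in this section. We begin with a simple method that has small constants and the optimal dependence on $\kappa$ in fixed dimension. We then obtain the optimal dependence on $p$.

\subsection{Analysis of a Steiner point method with relative error}
Let $K$ be a nonempty compact convex set with support function $h_K$, and let $\theta$ be uniform on the unit sphere. The half mean width and the Steiner point of $K$ are
\[
\omega(K)=\E\,h_K(\theta),\qquad \mathrm{st}(K)=\E\,\nabla h_K(\theta)=p\,\E[h_K(\theta)\,\theta]\in K;
\]
see \cite{bubeck}. Here $\nabla h_K(\theta)$ is the almost surely unique maximizer of $\ip\theta\cdot$ on $K$.

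Set $\gamma=\cos(\arccos\delta_*+\arcsin\delta)>0$, and let $K_0$ be the initial ball. The method iterates
\begin{equation}\label{eq:steiner}
\begin{gathered}
x_t=\mathrm{st}(K_t),\qquad K_t'=\{z\in K_t:\ip{g_t}{x_t-z}\ge\gamma\norm{g_t}\norm{x_t-z}\},\\
K_{t+1}=K_t'+\{z:\norm z\le\sigma_t\},
\end{gathered}
\end{equation}
except that $K_t'=\{x_t\}$ when $g_t=0$.

\begin{theorem}\label{th:steiner}
Suppose $c_t\equiv0$. Then \eqref{eq:steiner} satisfies $\norm{\xi_t}\le\sqrt{2\pi p}\,V_t$, where
\[
V_0=R_0,\qquad V_{t+1}=\frac p{p+\gamma}\,V_t+\sigma_t .
\]
\end{theorem}
\begin{proof}
If $g_t=0$, then $\xi_t=0$. Otherwise the angle between $F_t(x_t)$ and $\xi_t$ is at most $\arccos\delta_*$ by \eqref{eq:common}, and the angle between $g_t$ and $F_t(x_t)$ is at most $\arcsin\delta$. By induction, $x_t^*\in K_t'\subseteq K_t$ for all $t$.

Suppose $g_t\ne0$. Put $u=g_t/\norm{g_t}$ and $z(\theta)=\nabla h_{K_t'}(\theta)\in K_t'$. Then
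\[
\ip u{x_t-\mathrm{st}(K_t')}\ge\gamma\,\E\norm{z(\theta)-x_t}\ge\gamma\,\E\ip\theta{z(\theta)-x_t}=\gamma\,\omega(K_t').
\]
The left side equals $p\,\E[(h_{K_t}-h_{K_t'})(\theta)\ip u\theta]$, which is at most $p(\omega(K_t)-\omega(K_t'))$. Hence $\omega(K_t')\le\frac p{p+\gamma}\omega(K_t)$, and this also holds when $g_t=0$. Since $\omega(K_{t+1})=\omega(K_t')+\sigma_t$, we get $\omega(K_t)\le V_t$. Finally, $K_t$ contains the segment from $x_t$ to $x_t^*$. Therefore $\omega(K_t)\ge\frac12\norm{\xi_t}\,\E|\theta_1|\ge\norm{\xi_t}/\sqrt{2\pi p}$.
\end{proof}

\begin{remark}
For constant $\sigma$ the limiting bound is $\sqrt{2\pi p}\,(1+p/\gamma)\sigma$. With exact gradients, $p=2$ and $\kappa=10^4$, this is less than $360\sigma$, whereas \eqref{eq:source} gives about $5000\sigma$.
\end{remark}

\subsection{Analysis of a density method with absolute and relative error}
To reduce $p^{3/2}$ to $\sqrt p$, we replace the set $K_t$ by a density. The cut becomes a penalty by the squared hinge $H(y)=(1-y)_+^2$. The following lemma shows that this penalty behaves well at the mean of any log-concave distribution, whatever its variance.

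\begin{lemma}\label{lem:hinge}
If a real random variable $Y$ has mean zero and a log-concave density, or if $Y\equiv0$, then $\E\exp\big((1-H(Y))/72\big)\le1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hinge}.
\end{proof}

We use the notation of Proposition~\ref{prop:supply}, and assume $p\le\varepsilon^{-2}$ until Theorem~\ref{th:steady}. Fix
\[
\eta=144^{-2}\qquad\text{and an integer}\qquad n\ge n_0:=\big\lceil2\eta^{-3/2}\sqrt p/\varepsilon\big\rceil .
\]
The method works in epochs of $n$ rounds. An epoch takes a center $\bar x$ and a radius $D>0$ as input. It sets $\nu=D^2/(\eta n)$ and $q_0=\N(\bar x,\nu)$. For $t=0,\dots,n-1$ it queries the mean $x_t$ of $q_t$ and computes
\begin{equation}\label{eq:method}
\begin{aligned}
u_t&=\frac{d_t}{\varepsilon D\max\{\varepsilon D,\norm{d_t}\}},&\qquad
\psi_t(z)&=\frac{1-H(\ip{u_t}{x_t-z})}{144}+\frac{\ip{d_t}{x_t-z}}{4\nu},\\
\tilde q_t&=\frac{q_t\,e^{\psi_t}}{\E_{q_t}e^{\psi_t}},&
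q_{t+1}&=\tilde q_t*\N(0,\nu/n).
\end{aligned}
\end{equation}
Its output is $\bar x^+=\frac1n\sum_{t<n}x_t$. The first term of $\psi_t$ is a soft cut and produces the contraction. The second term acts as a gradient step and will control the regret.

\begin{lemma}\label{lem:epoch}
Assume: i) $\norm{\bar x-x_0^*}\le D$; ii) $n\sum_{t<n}\sigma_t^2\le D^2$; iii) $(1/\eta+n\varepsilon^2)b_t^2\le D^2$ for all $t<n$. Then
\[
\max_{t<n}\norm{\xi_t}^2\le12D^2,\qquad\sum_{t<n}\ell_t\le24D^2,\qquad\norm{\bar x^+-x_n^*}\le\frac D2+\sum_{t<n}\sigma_t .
\]
\end{lemma}
\begin{proof}
Each $\psi_t$ is concave. By (F1), $q_t$ and $\tilde q_t$ therefore belong to $\mathcal L(\nu+t\nu/n)\subseteq\mathcal L(2\nu)$. Define
\[
\rho=\Big(1+\frac p\eta\Big)\frac\nu n,\qquad\Phi_t=\KL{\N(x_t^*,\rho)}{q_t},\qquad a_t=\min\Big\{1,\frac{\norm{\xi_t}^2}{D^2}\Big\}.
\]
Since $n\ge n_0$ and $\sqrt p\le1/\varepsilon$, we have $n\ge2p/\eta$. Consequently
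\begin{equation}\label{eq:rho}
1\le\frac\nu\rho\le\frac{\eta n}p,\qquad
\rho\norm{u_t}^2\le\frac\rho{\varepsilon^2D^2}\le\frac{2p}{\eta^2n^2\varepsilon^2}\le\eta .
\end{equation}

\emph{Initial storage.} Assumption i) and \eqref{eq:rho} give
\[
\Phi_0=\frac{\norm{\bar x-x_0^*}^2}{2\nu}+\frac p2\Big(\frac\rho\nu-1+\log\frac\nu\rho\Big)
\le\frac{\eta n}2+\frac p2\cdot\frac{\eta n}p=\eta n .
\]

\emph{Effect of one answer.} Let $Z\sim q_t$. By (F2), Lemma~\ref{lem:hinge} applies to $Y=\ip{u_t}{x_t-Z}$. Cauchy--Schwarz and \eqref{eq:mgf} with parameter $2\nu$ then yield
\begin{equation}\label{eq:normalizer}
\log\E_{q_t}e^{\psi_t}\le\frac12\log\E\,e^{(1-H(Y))/72}+\frac12\log\E\,e^{\ip{d_t}{x_t-Z}/(2\nu)}\le\frac{\norm{d_t}^2}{8\nu}.
\end{equation}
Next, we claim that
\[
\ip{u_t}{\xi_t}=\frac{\ell_t-\varepsilon^2b_t^2}{\varepsilon D\max\{\varepsilon D,\norm{d_t}\}}\ge a_t-\eta .
\]
By \eqref{eq:supply}, the term $\ell_t$ contributes at least $1$ if $\norm{d_t}\ge\varepsilon D$, and at least $\norm{\xi_t}^2/D^2$ otherwise. The other term subtracts at most $b_t^2/D^2\le\eta$. This proves the claim, and hence $H(\ip{u_t}{\xi_t})\le(1-a_t+\eta)^2\le1-a_t+3\eta$.

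The derivative $H'$ is $2$-Lipschitz. For $Z^*\sim\N(x_t^*,\rho)$ we thus obtain from \eqref{eq:rho} that
\[
\E\,H(\ip{u_t}{x_t-Z^*})\le H(\ip{u_t}{\xi_t})+\rho\norm{u_t}^2\le1-a_t+4\eta .
\]
Combining this with \eqref{eq:normalizer} gives
\begin{align*}
\KL{\N(x_t^*,\rho)}{\tilde q_t}&=\Phi_t-\E\,\psi_t(Z^*)+\log\E_{q_t}e^{\psi_t}\\
&\le\Phi_t-\frac{a_t-4\eta}{144}-\frac{2\ip{d_t}{\xi_t}-\norm{d_t}^2}{8\nu}
\le\Phi_t-\frac{a_t}{144}-\frac{\ell_t}{8\nu}+\frac\eta{36}+\frac\eta4 .
\end{align*}
The last step uses $2\ip{d_t}{\xi_t}-\norm{d_t}^2\ge\ell_t-2\varepsilon^2b_t^2$ from \eqref{eq:supply}, and $\varepsilon^2b_t^2/\nu\le\eta$ from iii).

\emph{Effect of the drift.} Apply \eqref{eq:drift} to $\tilde q_t$ with $\tau=\nu/n$. The logarithmic term equals $\frac p2\log(1+\eta/p)\le\eta/2$. We arrive at the dissipation inequality
\[
\Phi_{t+1}\le\Phi_t-\frac{a_t}{144}-\frac{\ell_t}{8\nu}+\eta+\frac{n\sigma_t^2}{2\nu}.
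\]

\emph{Summation.} By ii), the last terms sum to at most $D^2/(2\nu)=\eta n/2$. Therefore
\[
\Phi_t+\sum_{j<t}\Big(\frac{a_j}{144}+\frac{\ell_j}{8\nu}\Big)\le3\eta n\qquad(0\le t\le n),
\]
and every term on the left is nonnegative. Now \eqref{eq:transport} gives $\norm{\xi_t}^2\le4\nu\Phi_t\le12D^2$. We also get $\sum_{t<n}\ell_t\le24\nu\eta n=24D^2$ and $\sum_{t<n}a_t\le432\eta n$. The bound on $\norm{\xi_t}$ implies $\norm{\xi_t}^2\le12D^2a_t$, so
\[
\frac1n\sum_{t<n}\norm{\xi_t}^2\le5184\,\eta D^2=\frac{D^2}4 .
\]
The last assertion follows from $\norm{\bar x^+-x_n^*}\le\frac1n\sum_{t<n}\norm{\xi_t}+\sum_{t<n}\sigma_t$.
\end{proof}

We now chain the epochs. For $I_k=\{kn,\dots,kn+n-1\}$, define
\begin{equation}\label{eq:radii}
\begin{gathered}
S_k=\Big(n\sum_{t\in I_k}\sigma_t^2\Big)^{1/2},\qquad B_k=\big(1/\eta+n\varepsilon^2\big)^{1/2}\max_{t\in I_k}b_t,\\
D_k=\max\{R_k,S_k,B_k\},\qquad R_{k+1}=\tfrac12D_k+S_k .
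\end{gathered}
\end{equation}
The \emph{density method} runs \eqref{eq:method} on $I_k$ with input $(\bar x_k,D_k)$ and calls the output $\bar x_{k+1}$.

\begin{theorem}\label{th:density}
Suppose $p\le\varepsilon^{-2}$ and $n\ge n_0$. For every $k\ge0$, the density method satisfies
\[
\max_{t\in I_k}\norm{\xi_t}^2\le12D_k^2,\qquad\sum_{t\in I_k}\ell_t\le24D_k^2 .
\]
\end{theorem}
\begin{proof}
We have $\sum_{t\in I_k}\sigma_t\le S_k$. By induction and Lemma~\ref{lem:epoch}, $\norm{\bar x_k-x_{kn}^*}\le R_k$ for every $k$. Thus the lemma applies in every epoch.
\end{proof}

For constant parameters we obtain the following steady-state bound, with no restriction on $p$.

\begin{theorem}\label{th:steady}
Let $\delta<\delta_*$, $\sigma_t\equiv\sigma>0$ and $c_t\equiv c$, so that $b_t\equiv b$. Put $\Gamma_\varepsilon=\varepsilon^{-1}\min\{\varepsilon^{-1},\sqrt p\}$. There is a method that satisfies, on every instance,
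\[
\limsup_{t\to\infty}\norm{\xi_t}\le C(\Gamma_\varepsilon\sigma+b),\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell_t\le C(\Gamma_\varepsilon\sigma^2+b\sigma+\varepsilon^2b^2).
\]
\end{theorem}
\begin{proof}
If $p\le\varepsilon^{-2}$ and $b\le\sigma/\varepsilon^2$, use the density method with $n=\max\{n_0,\lceil b/\sigma\rceil\}$. Then $n\varepsilon^2\le C$, $S_k=n\sigma$ and $B_k\le Cb\le Cn\sigma$. By \eqref{eq:radii}, $D_{k+1}\le D_k/2+Cn\sigma$. Theorem~\ref{th:density} therefore bounds the two limits by $Cn\sigma$ and $Cn\sigma^2$. It remains to note that $n\le C(\Gamma_\varepsilon+b/\sigma)$.

Otherwise use OGD. By \eqref{eq:ogdrec}, the two limits are at most $\sqrt6\,(\sigma/\varepsilon^2+b)$ and $3\sigma^2/\varepsilon^2+3\varepsilon^2b^2$. In this case either $\varepsilon^{-2}=\Gamma_\varepsilon$ or $\sigma/\varepsilon^2<b$, and the claim follows.
\end{proof}

\begin{remark}
These are bounds on what the oracle information allows. The constants of the density method are large and have not been optimized. Unlike OGD, the method uses $R_0$, $\sigma_t$ and $c_t$, and it computes the mean of a log-concave density in each round. We do not analyze the cost of that computation.
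\end{remark}

\section{Lower bounds for the tracking error}\label{sec:lower}

We construct hard instances in cycles. The adversary keeps several trajectories of the solution alive and gives answers that fit all of them. At the end of the cycle it selects one trajectory. Because the method is deterministic, it behaves in the same way when the resulting instance is fixed in advance.

Call a vector $F$ \emph{compatible} with $\xi$ if \eqref{eq:sector} holds in setting (G), or if $\ip F\xi\ge m\norm\xi^2$ and $\norm F\le L\norm\xi$ in setting (V). With $r=F-m\xi$, condition \eqref{eq:sector} reads $(L-m)\ip r\xi\ge\norm r^2$.

\begin{lemma}\label{lem:realize}
If $F$ is compatible with $\xi=x_t-x_t^*$, then there is an admissible map $F_t(x)=A(x-x_t^*)$ with $F_t(x_t)=F$. In (G) it is the gradient of a quadratic in $\mathcal F(m,L)$.
\end{lemma}
\begin{proof}
If $r=0$, which includes the case $\xi=0$, take $A=mI_p$. Otherwise, in (G) take $A=mI_p+rr^T/\ip r\xi$, whose eigenvalues lie in $[m,L]$. In (V) write $F=a\xi+f$ with $f\perp\xi$, and take $A=aI_p+(f\xi^T-\xi f^T)/\norm\xi^2$. Its symmetric part is $aI_p$ with $a\ge m$, and its norm is $\norm F/\norm\xi\le L$.
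\end{proof}

\subsection{Analysis with small relative error}
The next lemma shows that an offset $s$ in one direction can hide an uncertainty of order $\chi s$ in all the others, even when the oracle is exact.

\begin{lemma}\label{lem:hide}
Suppose $Q:=\chi^2/36\ge2$. Let $y\in\R^p$, let $e$ be a unit vector, and let $s>0$ and $0\le W\le\sqrt Q\,s$. There is a single vector $g$ that is compatible with $\xi=y-w$ for every $w$ such that $\norm w=W$ and $\ip e{y-w}\ge s$.
\end{lemma}
\begin{proof}
Take $g=2my+Ge$ with $G\ge0$. Then $r=g-m\xi=m(y+w)+Ge$, and
\[
\ip r\xi\ge m(\norm y^2-W^2)+Gs .
\]
In (G), choose $G=2mQs$. Then $\ip r\xi\ge m(\norm y^2+Qs^2)$, while
\[
\norm r^2\le m^2(\norm y+3Qs)^2\le m^2(1+9Q)(\norm y^2+Qs^2).
\]
Since $\kappa\ge\chi^2=36Q$, we have $1+9Q\le\kappa-1$. Hence $\norm r^2\le(L-m)\ip r\xi$.

In (V), choose $G=m(W^2-\norm y^2)_+/s$, so that $\ip r\xi\ge0$. We have $(W^2-\norm y^2)_+\le2W(W-\norm y)_+\le2W\norm\xi$, and therefore $G\le2m\sqrt Q\norm\xi$. Since $\norm\xi\ge s$, we also have $\norm y\le\norm\xi+W\le(1+\sqrt Q)\norm\xi$. Thus $\norm g\le m(2+4\sqrt Q)\norm\xi\le6m\sqrt Q\norm\xi=L\norm\xi$.
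\end{proof}

The adversary creates the offsets by taking $k$ coordinates in turn. Each can move at speed of order $\sigma/\sqrt k$, so it gains an offset of order $\sqrt k\,\sigma$ between its turns.

\begin{lemma}\label{lem:cycle}
Let $p\ge2$, $\sigma_t\equiv\sigma>0$ and $c_t\equiv c$. There is an integer $N\ge\max\{\Gamma/102,\ 2c/(m\sigma)\}$ with the following property. For every method there is an instance, consisting of maps as in Lemma~\ref{lem:realize} and errors $\norm{v_t}\le c$, such that for $t=N,2N,\dots$
\[
\norm{\xi_t}\ge N\sigma/2\qquad\text{and}\qquad F_t(x)=L(x-x_t^*).
\]
\end{lemma}
\begin{proof}
Start with $x_0^*=\bar x_0$, $F_0(x)=L(x-x_0^*)$ and an exact answer. It suffices to construct rounds $1,\dots,N$ from a fixed $x_0^*$, since the construction can then be repeated. Translate so that $x_0^*=0$.

Coordinate $p$ of $x_t^*$ equals $\pm t\sigma/2$, with one sign for the whole cycle. The answers in rounds $1,\dots,N-1$ will fit both signs. After seeing $x_N$, the adversary chooses the sign for which $\norm{\xi_N}\ge N\sigma/2$. It settles all other open choices arbitrarily, and answers exactly with $F_N(x)=L(x-x_N^*)$. We give two constructions of the earlier rounds and use the one with the larger $N$.

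\emph{Using the absolute error.} Keep the other coordinates at zero, let $F_t(x)=m(x-x_t^*)$, and answer $g_t=mx_t$. The error has norm $mt\sigma/2$. This allows $N=\lfloor2c/(m\sigma)\rfloor+1$.

\emph{Using exact answers.} If $Q<2$, then $\Gamma\le\chi^2<72$, and $N=1$ suffices. Otherwise put
\[
k=\min\{p-1,\lfloor Q/2\rfloor\},\qquad N=\big\lfloor\sqrt{Qk/2}\big\rfloor+1,\qquad a=\frac\sigma{2\sqrt k},\qquad s_t=a\min\{t,k\}.
\]
Since $k\ge\min\{p,\chi^2\}/144$, we have $N\ge\Gamma/102$.

Each coordinate $i\le k$ of the solution changes by $\pm a$ in every round, and coordinates $k+1,\dots,p-1$ stay at zero. The solution thus moves by $\sigma/\sqrt2$ per round. The \emph{turns} of coordinate $i$ are time $0$ and the times $t\ge1$ with $t\equiv i\pmod k$. Its direction is constant between two consecutive turns and is decided only at the later one.

Consider a round $1\le t\le N-1$, and let it be the turn of coordinate $i$. The two possible values of this coordinate differ by $2s_t$. The adversary selects one whose distance from coordinate $i$ of $x_t$ is at least $s_t$. For a suitable $e\in\{e_i,-e_i\}$, every remaining trajectory then has $\ip e{\xi_t}\ge s_t$.

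Let $z_t$ hold the values of coordinates $1,\dots,k$ at their latest turns, and zeros elsewhere. Put $w=x_t^*-z_t$. For $j\le k$, $|w_j|$ equals $a$ times the time since the latest turn of $j$, so $|w_j|\le s_t$. Also $|w_p|=t\sigma/2$. Hence $W=\norm w$ is the same for all remaining trajectories, and
\[
W^2\le ks_t^2+\frac{t^2\sigma^2}4=\Big(k+\max\Big\{k,\frac{t^2}k\Big\}\Big)s_t^2\le Qs_t^2 .
\]
The adversary answers with the vector $g$ of Lemma~\ref{lem:hide} for $y=x_t-z_t$. Whichever trajectory is finally selected, Lemma~\ref{lem:realize} provides an admissible $F_t$ for which this answer is exact.
\end{proof}

We can now state our main result.

\begin{theorem}\label{th:main}
Let $p\ge2$, $\sigma>0$, $c\ge0$ and $0\le\delta\le\delta_*/2$. In both settings,
\[
\max\Big\{\frac{\Gamma\sigma}{204},\ \frac cm\Big\}\le\mathcal E\le C\Big(\Gamma\sigma+\frac cm\Big).
\]
Equivalently, with absolute implied constants,
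\[
\mathcal E=\Theta\Big(\sqrt{\kappa\min\{\kappa,p\}}\,\sigma+\frac cm\Big)\ \text{ in (G)},\qquad
\mathcal E=\Theta\Big(\kappa\min\{\kappa,\sqrt p\}\,\sigma+\frac cm\Big)\ \text{ in (V)}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:cycle}. For $\delta\le\delta_*/2$ we have $\delta_*/16\le\varepsilon\le\delta_*/8$ and $b\le\sqrt{10}\,c/m$. The upper bound then follows from Theorem~\ref{th:steady}.
\end{proof}

\begin{remark}[Comparison with the SDP bounds]
The coefficient of $\sigma$ in \cite{syed} is improved by a factor of order $\sqrt{\kappa/p}$ in (G) when $p\le\kappa$, and of order $\kappa/\sqrt p$ in (V) when $p\le\kappa^2$. In higher dimension no deterministic method improves its order. For $\kappa\ge4$, the condition $\delta\le\delta_*/2$ covers the whole range of \cite[Theorem~3.4]{syed}. The fraction $1/2$ may be replaced by any fixed number below $1$, at the cost of changing $C$.
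\end{remark}

\subsection{Analysis with large relative error}
The bounds of Section~\ref{sec:upper} require $\delta<\delta_*$. Beyond this value tracking remains possible, but its cost grows exponentially with the dimension.

\begin{theorem}\label{th:above}
In both settings and for every $\delta<1$,
\[
\mathcal E\le\Big(\frac{24\kappa}{1-\delta}\Big)^{p+1}\sigma+\frac{6c}{(1-\delta)m}.
\]
If $\delta_*<\delta<1$ and $p\ge4$, then
\[
\mathcal E\ge\Big(\frac{\delta}{2\delta_*}+\frac{\delta_*}{2\delta}\Big)^{p-3}\sigma .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $\beta=(1-\delta)/(8\kappa)$. The unit ball contains a $\beta$-net of size $n\le(3/\beta)^p$. Given a ball of radius $R$ that contains the current solution, query the $n$ points of the rescaled net. During these rounds $\norm{\xi_t}\le2R+n\sigma$, and in at least one of them $\norm{\xi_t}\le\beta R+n\sigma$. By \eqref{eq:model} and \eqref{eq:common},
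\[
(1-\delta)m\norm{\xi_t}-c\le\norm{g_t}\le2L\norm{\xi_t}+c .
\]
Hence, after the $n$ rounds, the solution is within
\[
R^+=\frac R4+\frac{3\kappa n\sigma}{1-\delta}+\frac{2c}{(1-\delta)m}
\]
of the query with the smallest $\norm{g_t}$. Repeat with this new ball. The radii converge to $\frac{4\kappa n\sigma}{1-\delta}+\frac{8c}{3(1-\delta)m}$, which gives the bound.

\emph{Lower bound.} Put $\Lambda=\delta/\delta_*$ and $\zeta=(\Lambda^2-1)/(\Lambda^2+1)$. Let
\[
N_*=\Big(\frac{\Lambda+\Lambda^{-1}}2\Big)^{p-3}=(1-\zeta^2)^{-(p-3)/2},\qquad N=\lceil N_*\rceil .
\]
As before, we construct one cycle from $x_0^*=0$. The candidate trajectories are $x_t^*=t\sigma\theta$, where $\theta$ ranges over the unit sphere of $e_1^\perp$.

In round $t$, $1\le t\le N-1$, discard every $\theta$ with $|\ip\theta{x_t}|>\zeta\norm{x_t}$. For uniform $\theta$, the squared length of its projection onto a fixed plane in $e_1^\perp$ has the $\mathrm{Beta}(1,(p-3)/2)$ distribution. The discarded set therefore has measure at most $1/N_*$.

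Let $B^2=\norm{x_t}^2+t^2\sigma^2$ and $G=MB\sqrt{1-\zeta}$. Every surviving $\theta$ satisfies $(1-\zeta)B^2\le\norm{\xi_t}^2\le(1+\zeta)B^2$. Hence $\mu:=G/(M\norm{\xi_t})$ lies in $[1/\Lambda,1]$. Choose $e\in\{e_1,-e_1\}$ with $\ip e{x_t}\ge0$, and answer $g_t=\sqrt{1-\delta^2}\,Ge$.

To see that this answer is admissible, fix a surviving $\theta$. Then $\ip e{\xi_t}\ge0$. Obtain $F$ by rotating $Ge$ towards $\xi_t$ through the angle $\arcsin\delta$, stopping earlier if it becomes parallel to $\xi_t$. Then $\norm{g_t-F}\le\delta\norm F$ and $\ip F{\xi_t}\ge\delta G\norm{\xi_t}$. In (V), $F$ is compatible with $\xi_t$ because $\mu\le1$ and $\delta\mu L\ge m$. In (G), it is compatible because $\delta_*(\mu+1/\mu)\le2\delta_*/\mu\le2\delta$. Lemma~\ref{lem:realize} now supplies $F_t$.

Since $N-1<N_*$, some $\theta$ survives all these rounds, and so does $-\theta$. One of the two gives $\norm{\xi_N}\ge N\sigma$. Select it, answer exactly with $F_N(x)=L(x-x_N^*)$, and start the next cycle.
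\end{proof}

\section{Dynamic Regret Analysis}\label{sec:regret}
We now let $F_t=\nabla f_t$ with $f_t\in\mathcal F(m,L)$. For constant $\sigma>0$ and $c\ge0$, the optimal dynamic regret per round is
\[
\mathcal R:=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\big(f_t(x_t)-f_t(x_t^*)\big).
\]
Bounding each term by $\frac L2\norm{\xi_t}^2$, as in \cite{syed}, would lose a factor $\Gamma$. We use the quantities $\ell_t$ instead.

\begin{lemma}\label{lem:regret}
If $\delta\le\delta_*/2$, then $f_t(x_t)-f_t(x_t^*)\le128L\,\ell_t$.
\end{lemma}
\begin{proof}
By convexity the left side is at most $\ip{\nabla f_t(x_t)}{\xi_t}$. Now apply \eqref{eq:supply} together with $\frac{\Delta^2}{32\delta_*M}\ge\frac{\delta_*}{128M}=\frac1{64(L+m)}\ge\frac1{128L}$.
\end{proof}

\begin{theorem}\label{th:regret}
Let $p\ge2$ and $\delta\le\delta_*/2$. With absolute implied constants,
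\[
\mathcal R=\Theta\Big(L\sqrt{\kappa\min\{\kappa,p\}}\,\sigma^2+\kappa c\sigma+\frac{c^2}m\Big).
\]
The upper bound is attained by the method of Theorem~\ref{th:steady}.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{th:steady} and Lemma~\ref{lem:regret}, because $\Gamma_\varepsilon\le C\Gamma$, $b\le\sqrt{10}\,c/m$ and $\varepsilon^2\le1/\kappa$.

In the instance of Lemma~\ref{lem:cycle}, every $N$th round has regret at least $LN^2\sigma^2/8$, and the other rounds have nonnegative regret. Thus
\[
\mathcal R\ge\frac{LN\sigma^2}8\ge\max\Big\{\frac{L\Gamma\sigma^2}{816},\ \frac{\kappa c\sigma}4\Big\}.
\]
For the last term, consider the two instances $x_t^*=\bar x_0\pm\min\{t\sigma,c/m\}e_p$ with $f_t(x)=\frac m2\norm{x-x_t^*}^2$. The answer $g_t=m(x_t-\bar x_0)$ is admissible for both, so they produce the same iterates. For large $t$ their regrets in round $t$ sum to at least $c^2/m$. Hence $\mathcal R\ge c^2/(2m)$.
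\end{proof}

\begin{remark}[Time-varying drift]
Let $c_t\equiv0$, $\delta\le\delta_*/2$, $p\le\kappa$ and $n=n_0$. Then \eqref{eq:radii} gives $R_{k+1}\le\frac12R_k+\frac32S_k$, and hence $\sum_{k<J}D_k^2\le C(R_0^2+\sum_{k<J}S_k^2)$. For $T=Jn$, Theorem~\ref{th:density} and Lemma~\ref{lem:regret} yield
\[
\sum_{t<T}\big(f_t(x_t)-f_t(x_t^*)\big)\le CL\Big(R_0^2+\sqrt{\kappa p}\sum_{t<T}\sigma_t^2\Big).
\]
The corresponding bound in \cite[Section~6]{syed} has order $L\kappa^2\big(R_0^2+(\sum_{t<T}\sigma_t)^2\big)$.
\end{remark}

\section{Conclusion}
We have determined, up to absolute constants, the best tracking error and dynamic regret that a deterministic method can achieve with one inexact evaluation per round, for every $p\ge2$ and $\delta\le\delta_*/2$. The drift terms in the SDP tracking bounds for OGD have the optimal order only when $p$ is at least of order $\kappa$ for gradients, or $\kappa^2$ for VIs. Three questions remain open: the precise behavior for $\delta$ near $\delta_*$, the power of randomized methods, and whether an inexpensive update can attain the optimal rates.

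\appendix
\section{Proof of Lemma~\ref{lem:hinge}}\label{app:hinge}
The case $Y\equiv0$ is immediate. Otherwise let $\phi(y)=\exp((1-H(y))/72)$. This function is nondecreasing, and it is constant for $y\ge1$. For $-6\le y\le1$,
\[
\log\phi(y)=\frac y{36}-\frac{y^2}{72}\le\frac y{36}-\Big(\frac y{36}\Big)^2\le\log\Big(1+\frac y{36}\Big).
\]
Also $\phi(-6)=e^{-2/3}<2/3$. Consequently
\[
\phi(y)\le1+\frac y{36}\ \ (y\ge-6),\qquad\phi(y)\le\frac23\ \ (y\le-6),\qquad\phi(y)\le1+\frac1{36}\ \ (y\in\R).
\]
Let $P(y)=\Prob(Y\le y)$ and $\pi_0=P(-6)$. If $\pi_0\ge e^{-2}$, then $\E\phi(Y)\le1+\frac1{36}-\frac{\pi_0}3\le1$.

Suppose instead that $\pi_0<e^{-2}$. By (F2), $P(0)\ge1/e$ and $P$ is log-concave. Hence $P(-6-6s)\le\pi_0(\pi_0/P(0))^s\le\pi_0e^{-s}$ for $s>0$, and
\[
\E[-Y;\,Y\le-6]=6\pi_0+\int_0^\infty P(-6-s)\,ds\le12\pi_0 .
\]
Since $\E Y=0$, we conclude that
\[
\E\phi(Y)\le\E\Big[1+\frac Y{36}\Big]+\E\Big[-\frac13-\frac Y{36};\,Y\le-6\Big]\le1-\frac{\pi_0}3+\frac{12\pi_0}{36}=1 .
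\]
This proves the lemma.\qed

\end{document}
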